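\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{A parameter count for the cascade of transitions in molecular information theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A cell that pays for the information it uses will recruit new responses as that information becomes cheaper. Das, Rao and Iyengar described this cascade by a finite rate distortion problem, and argued that for generic benefits no two responses are recruited together. We give a short and complete proof, valid for almost every benefit matrix. A matrix with a double transition can be rebuilt from one parameter fewer than it has entries, so such matrices form a null set. Neither uniqueness nor continuity of the optimal channel is needed. For diagonal benefits, we show that no response is ever dropped if benefits and frequencies are ordered alike, and we bound the first transition point on both sides. For independent random frequencies and bounded benefits, under stated tail conditions, these bounds yield the three extreme value classes of that point. The predicted decay rates hold for bounded and light tails. For power law tails the point stays away from zero, but it does not diverge as was claimed.
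\end{abstract}

\maketitle

\section{Introduction}

A cell profits from matching its enzymes to the nutrients around it, but the matching requires information, and information has a free energy cost. Das, Rao and Iyengar~\cite{dri} studied this tradeoff by charging for the mutual information between environment and response. Their main result is that, as the price of information falls, the optimal cell passes through a cascade of transitions, and that for generic benefits each transition switches on a single response. They also located the transitions for special diagonal benefits, and related the first of them, the coding transition, to the statistics of extreme values.

The same optimization problem is studied in rate distortion theory~\cite{berger,cover} and, under the name of rational inattention, in economics~\cite{mm,cdl,ams}. Its transitions have been analyzed through the Jacobian of the Blahut--Arimoto map, assuming a unique and continuous optimum~\cite{abot}, and the optimum is known to jump in some problems~\cite{agmon}. That degeneracies in optimization are exceptional for reasons of dimension is a classical idea~\cite{sr}. The closest general theory is the classification of generic one-parameter programs by Jongen, Jonker and Twilt~\cite{jjt}. There, however, the objective and the constraints may be perturbed by arbitrary smooth functions, whereas here only a matrix may vary.

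The only earlier argument that we know for the genericity of cascades is the one in~\cite{dri}. It follows the optimum as the price changes, stops at a transition of one response, and asks for the probability that a second response has a transition at the same point. This relies on uniqueness and continuity of the optimum, which can fail, and it treats the random stopping point as though it were fixed. We avoid all three issues by working in the opposite direction. The optimal channel is hard to compute from the benefits, but the benefits are given explicitly by the optimal channel and a few auxiliary quantities. Such inversions are familiar in the theory of discrete choice (see, e.g.,~\cite{lr}). Once the inverse is written down, the proof consists in counting its variables.

The main theorem is proved in Sec.~\ref{generic}. The later sections, on which it does not depend, give short proofs for the diagonal cascade and the coding transition, and correct one asymptotic claim of~\cite{dri}. We begin by recalling the model.

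\section{Model}

There are $n$ nutrients $\alpha$, with frequencies $f_\alpha>0$, and $m$ responses $i$. Response $i$ earns the benefit $E_{i\alpha}$ on nutrient $\alpha$. The cell chooses a channel $p(i|\alpha)$, with marginal $p(i)=\sum_\alpha f_\alpha p(i|\alpha)$, to maximize
\begin{equation}
F=\sum_{i,\alpha}f_\alpha\, p(i|\alpha)\Big[E_{i\alpha}-\kappa^{-1}\ln\frac{p(i|\alpha)}{p(i)}\Big].
\end{equation}
Here $\kappa^{-1}>0$ is the price of information. A response is \emph{active} if $p(i)>0$.

For a distribution $p$ on the responses, put
\begin{equation}
J(\alpha)=\sum_j p(j)e^{\kappa E_{j\alpha}},\qquad
c_i=\sum_\alpha\frac{f_\alpha e^{\kappa E_{i\alpha}}}{J(\alpha)}.
\end{equation}
As in~\cite{dri}, we start from the textbook optimality conditions~\cite[Ch.~10]{cover}, whose derivation is recalled in Appendix~A. The optimal channels are exactly those of the form
\begin{equation}
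p(i|\alpha)=\frac{p(i)e^{\kappa E_{i\alpha}}}{J(\alpha)},
\label{channel}
\end{equation}
where the marginal $p$ satisfies
\begin{equation}
c_i\le 1\ \text{ for all } i,\qquad c_i=1\ \text{ if } p(i)>0.
\label{kkt}
\end{equation}

\section{Analysis of the cascade}

At $\kappa=0$ no information can be bought. The optimal marginals are then those supported on the responses with the largest mean benefit $g_i=\sum_\alpha f_\alpha E_{i\alpha}$.

Choose an optimal marginal $p_\kappa$ for each $\kappa\ge0$, in any way. We say that response $s$ has a \emph{transition} at $\kappa$ if $p_\kappa(s)=0$, while $p_{\kappa'}(s)>0$ for values $\kappa'$ arbitrarily close to $\kappa$. This includes the transition points of~\cite{dri}, where $s$ is required to be active on a whole interval to the right of $\kappa$. It also includes exits from the active set.

\subsection{Transitions are generically single}
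\label{generic}

\begin{theorem}
\label{main}
Fix the frequencies $f_\alpha$. For every benefit matrix $E\in\mathbb{R}^{m\times n}$ outside a set of Lebesgue measure zero, and every choice of the optimal marginals, no two responses have a transition at the same $\kappa\ge 0$.
\end{theorem}

\noindent\emph{Proof.} We first check that a transition of $s$ at $\kappa>0$ forces $c_s=1$. Write $p=p_\kappa$. Let $p'$ be a limit point of the marginals $p_{\kappa'}$ with $p_{\kappa'}(s)>0$ as $\kappa'\to\kappa$, and let $J'$ and $c_i'$ be computed from $p'$ at $\kappa$. Passing to the limit in \eqref{kkt} gives $c'_i\le1$ for all $i$, and $c'_s=1$. Therefore
\[
\sum_\alpha f_\alpha\Big(\frac{J'(\alpha)}{J(\alpha)}+\frac{J(\alpha)}{J'(\alpha)}\Big)
=\sum_i p'(i)c_i+\sum_i p(i)c'_i\le 2 .
\]
Since $z+1/z>2$ for positive $z\ne1$, we get $J=J'$, and so $c_s=1$.

Now suppose that $s\ne t$ both have a transition at $\kappa>0$. Let $A$ be the active set at $\kappa$, and $k=|A|$. Then $s,t\notin A$. Because $c_s=c_t=1$, the vectors $q_i(\alpha)=f_\alpha e^{\kappa E_{i\alpha}}/J(\alpha)$, for $i=s,t$, are positive probability vectors. Taking logarithms here and in \eqref{channel},
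\begin{equation}
E_{i\alpha}=
\begin{cases}
\dfrac1\kappa\ln\dfrac{J(\alpha)\,p(i|\alpha)}{\sum_{\alpha'}f_{\alpha'}p(i|\alpha')}, & i\in A,\\[3ex]
\dfrac1\kappa\ln\dfrac{J(\alpha)\,q_i(\alpha)}{f_\alpha}, & i=s,t.
\end{cases}
\label{inverse}
\end{equation}
Thus $E$ is a smooth function of $\kappa$, the positive vector $J$, a positive channel into $A$, the vectors $q_s,q_t$, and the remaining rows of $E$. These range over an open set of dimension
\[
\underbrace{1}_{\kappa}+\underbrace{n}_{J}+\underbrace{n(k-1)}_{\text{channel}}
+\underbrace{2(n-1)}_{q_s,\;q_t}+\underbrace{n(m-k-2)}_{\text{other rows}}=mn-1 .
\]
A smooth image of an open subset of $\mathbb{R}^{mn-1}$ has measure zero in $\mathbb{R}^{mn}$, and there are finitely many choices of $(A,s,t)$. This settles all $\kappa>0$ at once.

Finally, off finitely many hyperplanes, $g_i$ has a unique maximizer $r$. For $i\neq r$ we have $c_r-c_i=\kappa(g_r-g_i)+O(\kappa^2)$, uniformly in $p$. By \eqref{kkt}, only $r$ is active for small $\kappa$, so there is no transition at $\kappa=0$.\done

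The conclusion therefore holds with probability one whenever $E$ has a density. This covers independent rows with densities and, more generally, rows that each have a density given the others. The latter is the sense in which the density assumption is used in~\cite{dri}.

The exceptional set cannot be omitted. Take $f=(\frac12,\frac12)$ and the rows $(3,0)$, $(0,3)$, $(2,2)$. When $e^\kappa=(1+\sqrt5)/2$, both $(0,0,1)$ and $(\frac12,\frac12,0)$ satisfy \eqref{kkt}, and the first two responses enter together. This example also shows that the optimum need not be unique or continuous.

A jump cannot conceal a double entry from Theorem~\ref{main}. If two responses are inactive just below $\kappa$ and active just above it, we may choose for $p_\kappa$ a limit point from the left, and then both have a transition at $\kappa$. The theorem does permit a jump in which one response replaces another, as in the support switching of~\cite{agmon}.

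\subsection{Bifurcation points for diagonal benefits}

From now on $m=n\ge2$ and $E_{i\alpha}=E_i\delta_{i\alpha}$ with $E_i>0$. Put $x_i=(e^{\kappa E_i}-1)^{-1}$. Then
\[
c_i=\sum_\alpha \frac{f_\alpha}{J(\alpha)}+\frac{f_i}{p(i)+x_i},
\]
and the first term does not depend on $i$. So \eqref{kkt} gives the water-filling solution
\[
p(i)=(\nu f_i-x_i)_+,\qquad\text{where}\quad \sum_j(\nu f_j-x_j)_+=1 .
\]
The last sum increases strictly with $\nu$ wherever it is positive. Response $i$ is active when $\nu>x_i/f_i$, and hence
\begin{equation}
p(i)>0\quad\Longleftrightarrow\quad
\Psi_i(\kappa):=\sum_j\Big(\frac{f_j}{f_i}\,x_i-x_j\Big)_+<1 .
\label{active}
\end{equation}
Lemma~1 of~\cite{dri} shows, by two separate calculations, that no response exits when the benefits are all equal or the frequencies are all equal. The following statement contains both cases.

\begin{theorem}
\label{diagonal}
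Suppose $f_1\ge\dots\ge f_n$ and $E_1\ge\dots\ge E_n$. There are finite thresholds $0=\kappa_1\le\dots\le\kappa_n$ such that, for $\kappa>0$, response $i$ is active if and only if $\kappa>\kappa_i$. Two thresholds coincide only if the corresponding pairs $(f_i,E_i)$ do.
\end{theorem}

\noindent\emph{Proof.} The ratio $x_j/f_j$ is nondecreasing in $j$, so
\[
\Psi_i(\kappa)=\sum_{j<i}\Big[\Big(\frac{f_j}{f_i}-1\Big)x_i+(x_i-x_j)\Big],
\qquad
x_i-x_j=\int_{E_i}^{E_j}\frac{\kappa\,du}{2(\cosh\kappa u-1)} .
\]
Both $x_i$ and the integrand decrease strictly from $\infty$ to $0$ as $\kappa$ grows, because their reciprocals are nonzero power series in $\kappa$ with nonnegative coefficients and no constant term. If $(f_i,E_i)=(f_1,E_1)$, then $\Psi_i=0$ and we set $\kappa_i=0$. Otherwise $\Psi_i$ also decreases strictly from $\infty$ to $0$, and $\kappa_i$ is the root of $\Psi_i=1$.

Equal pairs have equal thresholds. If the pairs with indices $i$ and $i+1$ differ, then at $\kappa_{i+1}$ we have $\nu=x_{i+1}/f_{i+1}>x_i/f_i$. So $i$ is already active there, and $\kappa_i<\kappa_{i+1}$.\done

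For equal benefits $E_i=E$, the equation $\Psi_i=1$ gives
\[
\kappa_i=\frac1E\ln\Big(\frac{f_1+\dots+f_i}{f_i}-i+1\Big),
\]
as in~\cite{dri}. This case is the classical problem with Hamming distortion~\cite{erokhin}, and it is also solved in~\cite{cdl}.

\section{The coding transition and extreme values}

We keep the benefits diagonal, but no longer assume any ordering. Let $r$ and $r'$ index the largest and second largest of the numbers $g_i=f_iE_i$. The coding transition $\kappa^*$ is the largest $\kappa$ at which it is optimal to use $r$ alone. In~\cite{dri} it is estimated by a Taylor expansion. We use instead an exact comparison with the gap
\[
\Delta=\ln(g_r/g_{r'}).
\]

\begin{lemma}
\label{gap}
The coding transition satisfies
\[
\frac{\Delta}{\max_iE_i}\le\kappa^*\le\frac{\Delta}{\min(E_r,E_{r'})} .
\]
\end{lemma}

\noindent\emph{Proof.} When only $r$ is used, $c_i=1+f_i(e^{\kappa E_i}-1)-f_r(1-e^{-\kappa E_r})$ for $i\ne r$. In terms of the increasing function $\phi(y)=\int_0^1e^{uy}du=(e^y-1)/y$, condition \eqref{kkt} reads
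\[
\frac{\phi(\kappa E_i)}{\phi(-\kappa E_r)}\le\frac{g_r}{g_i}\qquad\text{for all } i\ne r .
\]
The left side increases with each of $\kappa$, $E_i$ and $E_r$. Since $\phi(y)/\phi(-y)=e^y$, it lies between $e^{\kappa\min(E_i,E_r)}$ and $e^{\kappa\max(E_i,E_r)}$. So all the inequalities hold if $\kappa\max_iE_i\le\Delta$, and the one for $r'$ fails if $\kappa\min(E_r,E_{r'})>\Delta$.\done

\subsection{The three classes}

Following~\cite{dri}, let $f_i=h_i/\sum_jh_j$, where $(h_i)$ and $(E_i)$ are two independent sequences of positive i.i.d.\ variables. The benefits are bounded, with essential supremum $a$. Only ratios of the $g_i$ matter, so we now write $g_i=h_iE_i$. We assume that $g_i$ has a density $Q$, with tail $S(x)=\PP(g_i>x)$, and that
\begin{equation}
1-S(x)\le Kx^{\epsilon}\qquad(x>0)
\label{origin}
\end{equation}
for some $K,\epsilon>0$. This holds whenever $Q$ is bounded near the origin, as it is for the three model densities in~\cite{dri}. Below, $\sim$ means that the ratio tends to $1$, brackets denote means, and all parameters are positive.

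\begin{theorem}
\label{classes}
Under these assumptions, the following hold as $n\to\infty$.

\smallskip
\noindent{\bf (i) Bounded distributions.} If $Q$ is supported in $[0,b]$ and $Q(x)\sim(C\beta/b)(1-x/b)^{\beta-1}$ as $x\uparrow b$, then
\[
\langle\kappa^*\rangle\sim\frac{\Gamma(1+1/\beta)}{a\beta}\,(Cn)^{-1/\beta}.
\]

\noindent{\bf (ii) Light tails.} If $xQ(x)/S(x)\sim\delta(x/b)^\delta$ as $x\to\infty$, for instance if $Q(x)\sim Ce^{-x^\delta}$, then
\[
\langle\kappa^*\rangle\sim\frac1{a\delta\ln n}.
\]

\noindent{\bf (iii) Power laws.} If $Q(x)\sim Cx^{-1-\gamma}$ as $x\to\infty$, then both $\kappa^*$ and $1/\kappa^*$ are bounded in probability. If in addition $E_i\equiv a$, then $\kappa^*$ converges in law to an exponential variable of mean $1/(a\gamma)$, and $\langle\kappa^*\rangle\to1/(a\gamma)$.
\end{theorem}

\noindent\emph{Proof.} Put $R=a\max_ih_i/g_{r'}$. Since $1/E_j=h_j/g_j$, Lemma~\ref{gap} gives
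\begin{equation}
\Delta\le a\kappa^*\le R\Delta .
\label{sandwich}
\end{equation}
Also $\Delta\le\ln R\le R$, because $g_r\le a\max_ih_i$. Hence, for every $\rho>1$,
\[
\langle\Delta\rangle\le a\langle\kappa^*\rangle\le\rho\langle\Delta\rangle+\langle R^2\,\mathbf 1_{R>\rho}\rangle .
\]
In cases (i) and (ii), Appendix~B shows that $\langle\Delta\rangle/a$ has the stated asymptotics, and Appendix~C shows that the last term is $o(\langle\Delta\rangle)$. Letting $\rho\downarrow1$ proves these cases.

In case (iii), Appendix~B shows that $\Delta$ has an exponential limit law of mean $1/\gamma$, and that $\langle\Delta\rangle\to1/\gamma$. Appendix~C shows that $R$ is bounded in probability. The first claim now follows from \eqref{sandwich}. For $E_i\equiv a$, Lemma~\ref{gap} gives $a\kappa^*=\Delta$ exactly.\done

\subsection{Discussion}

Parts (i) and (ii) confirm the rates found in~\cite{dri} and supply the constants. Part (iii) confirms that $\kappa^*$ does not tend to zero for a power law.

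It is further asserted in~\cite{dri} that, for a power law, $g_r/g_{r'}$ and $\kappa^*$ diverge with $n$. This assertion is false, by part (iii). It can also be checked directly for the density $Q(x)=\gamma x^{-1-\gamma}e^{-x^{-\gamma}}$ used there. The variables $g_i^{-\gamma}$ are then standard exponentials, so for $y\ge1$
\[
\PP(g_r/g_{r'}>y)=n\int_0^\infty e^{-u}e^{-(n-1)y^\gamma u}\,du=\frac{n}{1+(n-1)y^\gamma}\longrightarrow y^{-\gamma}.
\]
Thus heavy tails leave the coding transition at a value of order one, however many nutrients there are.

\section{Conclusion}

Responses are generically recruited one at a time because of a simple balance. The active rows of the benefit matrix are encoded by the channel and the vector $J$, which together have as many parameters as those rows have entries. Each response at its threshold removes one parameter, and the price of information restores only one. Two responses at threshold therefore confine the matrix to a null set.

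For diagonal benefits, one monotone function for each response determines the whole cascade when benefits and frequencies are ordered alike. With or without that ordering, the coding transition is controlled by the logarithmic gap between the two largest mean benefits.

\section{Appendix}

\subsection{Optimality conditions}

We recall the standard derivation of \eqref{channel} and \eqref{kkt}. For a distribution $q$ on the responses, let $J_q$ and $W_q$ be the vector $J$ and the channel \eqref{channel} built from $q$. Let $\Phi(q)=\sum_\alpha f_\alpha\ln J_q(\alpha)$, and let $D$ denote relative entropy. If a channel $W$ has marginal $p$, supported within the support of $q$, then expanding the logarithms gives
\[
\kappa F(W)=\Phi(q)+D(p\|q)-\sum_\alpha f_\alpha D\big(W(\cdot|\alpha)\,\|\,W_q(\cdot|\alpha)\big).
\]
Taking $q=p$ shows that $\kappa F(W)\le\Phi(p)$, with equality only for $W=W_p$. Taking $W=W_q$ shows that $\kappa F(W_q)\ge\Phi(q)$. So the optimal channels are the $W_p$ for which $p$ maximizes the concave function $\Phi$. As $\partial\Phi/\partial p(i)=c_i$ and $\sum_ip(i)c_i=1$, these $p$ are characterized by \eqref{kkt}. The marginal of $W_p$ is then $p(i)c_i=p(i)$.

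\subsection{The gap between the two largest values}

A number $x$ lies in $[g_{r'},g_r)$ precisely when exactly one $g_i$ exceeds it. This gives the classical formula for a mean spacing~\cite{dn},
\[
\langle\Delta\rangle=\int_0^\infty nS(x)\,[1-S(x)]^{n-1}\,\frac{dx}{x}.
\]
Fix $x_0$ far in the tail, with $u_0=S(x_0)>0$. The range $x\le x_0$ contributes at most $n(1-u_0)^{n-2}\int_0^{x_0}(1-S)\,dx/x$, which is exponentially small by \eqref{origin}. With $u=S(x)$, the rest becomes
\[
\int_0^{u_0}n(1-u)^{n-1}\,w(u)\,du,\qquad w(u)=\frac{S(x)}{xQ(x)} .
\]
Since $u_0$ may be taken as small as we like, we may replace $w$ by its asymptotic form as $u\to0$.

In case (i), $S(x)\sim C(1-x/b)^\beta$, so $w(u)\sim\beta^{-1}(u/C)^{1/\beta}$. The beta integral gives $\langle\Delta\rangle\sim\beta^{-1}\Gamma(1+1/\beta)(Cn)^{-1/\beta}$.

In case (ii), integrating $Q/S$ gives $-\ln S(x)\sim(x/b)^\delta$, so $w(u)\sim1/(\delta\ln(1/u))$. For fixed $0<\eta<1$, the probability density $n(1-u)^{n-1}$ has mass $O(n^{-\eta})$ outside $[n^{-1-\eta},n^{-1+\eta}]$. As $w$ is bounded, $\langle\Delta\rangle\sim1/(\delta\ln n)$.

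In case (iii), $w(u)\to1/\gamma$, so $\langle\Delta\rangle\to1/\gamma$. Let $M$ be the maximum of $n-1$ samples from $Q$. Then $\PP(\Delta>t)=n\langle S(e^tM)\rangle$ for $t\ge0$, and in particular $n\langle S(M)\rangle=1$. The event $M\le x_0$ contributes an exponentially small amount to both expressions, and $S(e^tx)/S(x)\to e^{-\gamma t}$ as $x\to\infty$. Therefore $\PP(\Delta>t)\to e^{-\gamma t}$.

\subsection{Product of frequency and benefit}

It remains to bound $R$. For $0<\theta<1$, independence gives
\begin{equation}
\PP(ah_i>x)\le\frac{S(\theta x)}{\PP(E_i>\theta a)},
\label{htail}
\end{equation}
and the denominator is positive. Let $L>0$ and $y>1$. If $R>y^2$, then either some $ah_i$ exceeds $yL$, or $g_{r'}<L/y$. In the second case, one of the two halves of the sample lies entirely below $L/y$. Hence
\begin{equation}
\PP(R>y^2)\le n\,\PP(ah_i>yL)+2\,[1-S(L/y)]^{\lfloor n/2\rfloor}.
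\label{Rtail}
\end{equation}
Below, $K$ and $\sigma$ denote positive constants independent of $n$ and $y$, which may change from line to line.

In case (iii), take $L=n^{1/\gamma}$ and $\theta=\frac12$. The upper limit of \eqref{Rtail} as $n\to\infty$ is at most $Ky^{-\gamma}+2e^{-\sigma y^\gamma}$. So $R$ is bounded in probability.

In the other two cases, put $y_0=\sqrt\rho$, choose $\theta$ with $\theta y_0>1$, and consider $y\ge y_0$ and large $n$. In case (i), take $L=b$. The first term of \eqref{Rtail} then vanishes, by \eqref{htail}. In case (ii), take $L=b(\ln n)^{1/\delta}$. Uniformly in $y\ge y_0$, the first term is then at most
\[
Kn^{1-(1-o(1))(\theta y)^\delta}\le Kn^{-2\sigma y^\delta}\le Kn^{-\sigma}y^{-5}.
\]
In both cases $nS(L/y_0)\ge n^\sigma$. In the second term of \eqref{Rtail}, bound $\ell=\lceil5/\epsilon\rceil$ of the factors by \eqref{origin}, and each of the others by $e^{-S(L/y_0)}$. That term is then at most $KL^{\ell\epsilon}e^{-n^\sigma/3}y^{-5}$. Consequently
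\[
\langle R^2\,\mathbf 1_{R>\rho}\rangle=y_0^4\,\PP(R>y_0^2)+\int_{y_0}^\infty4y^3\,\PP(R>y^2)\,dy
\]
decays faster than every power of $n$ in case (i), and is $O(n^{-\sigma})$ in case (ii). In both cases it is $o(\langle\Delta\rangle)$, as required.

In the appendix of~\cite{dri}, the unbounded tails are prescribed for the density $\pi$ of $h_i$ rather than for $Q$. These also give the tails assumed in Theorem~\ref{classes}. Writing $S_h$ for the tail of $h_i$, we have
\[
xQ(x)=\big\langle (x/E_i)\,\pi(x/E_i)\big\rangle,\qquad S(x)=\big\langle S_h(x/E_i)\big\rangle,
\]
where $x/E_i\ge x/a$. If $\pi(z)\sim Cz^{-1-\gamma}$, then $Q(x)\sim C\langle E_i^\gamma\rangle x^{-1-\gamma}$, which is case (iii). If $\pi(z)\sim Ce^{-z^\delta}$, then $z\pi(z)\sim\delta z^\delta S_h(z)$, and for each $\theta<1$ the event $E_i<\theta a$ contributes a vanishing fraction of both averages. This is case (ii) with $b=a$.

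\end{document}
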